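# THE EXACT ORDER OF THE ALLOCATION GAP IN ANYTIME-VALID FDR CONTROL FOR LEADERBOARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leaderboard of $M$ models carries $m=M(M-1)$ directed claims, of which $s$ are true by a margin of at least $\gamma$. Recent work separates uniform from top-$k$ sampling by a factor $m/s$ for every rule with false discovery rate (FDR) at most $\alpha$. That result needs $\alpha s<1$, loses logarithmic factors, and covers only those two allocations. We determine the budgets of uniform sampling and of the best possible allocation up to constants, with no condition on $\alpha s$. FDR control is required on all instances, including intransitive ones, and power is required when the true claims follow an unknown ranking with ties. At fixed power, uniform sampling costs $\Theta\big(\gamma^{-2}\log^4(1/\alpha)/\log^3(s/\alpha)+\gamma^{-1/2}\log(1/\alpha)\big)$ samples per pair. The minimax total budget for power $1-\beta$, over all allocations and rules, is $\Theta\big(\gamma^{-2}[M\log(1/\beta+s/(\alpha m))+s\log(1+1/(\alpha s))]\big)$. One anytime-valid protocol attains it without knowing $s$ or $\beta$. At fixed error levels and small margins, the gain from allocation is therefore $\Theta(M/\log^3M)$ for every $s$.

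## 1 INTRODUCTION

The number of claims on a leaderboard grows quadratically with the number of models, and every comparison costs money. An evaluator needs to know how many comparisons are required to publish most of the true claims under FDR control, and how much a good allocation can save.

Anonymous (2027, Proposition 5, Lemma 1 and Appendices F–G) gives a partial answer. When $\alpha s<1-\beta$, any FDR-controlling rule spends $\Omega(\gamma^{-2}\log(1/(\alpha s)))$ samples on each discovery. Round-robin sampling with e-BH succeeds with $O(\gamma^{-2}\log(m/(\alpha s\delta)))$ samples per active pair, where $\delta$ is the failure probability. Hence top-$k$ sampling with $k=\Theta(s)$ beats uniform sampling by $m/s$, up to logarithms.

Four issues remain. The logarithms do not match. The lower bound says nothing once $s\ge1/\alpha$, which at $\alpha=0.05$ excludes every nontrivial ranking of more than twenty models. The top-$k$ analysis assumes that the active set already contains the true claims. Finally, as that paper notes, it gives no minimax converse over allocations.

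Our results can be summarized in one line:

> *With the best allocation, the cost of a leaderboard follows the number of models, even when validity may not assume transitivity.*

The contributions are as follows.

1. We find the exact order of the per-pair cost of round-robin sampling, for all $\alpha$, $s$ and $\gamma$ (Proposition 1). The cost *decreases* with $s$, as an inverse cubed logarithm.
2. We find the minimax budget over all allocations and all valid rules, up to universal constants and including the cost of locating the true claims (Proposition 2). One ingredient is a discovery floor for every value of $\alpha s$ (Lemma 1).
3. We deduce the exact order of the separation (Corollary 1). We also show that BH and e-BH lose a factor $\Omega(s/M)$ against the optimum under every allocation (Proposition 3).

## 2 Leaderboard Model and Discovery Budgets

Let $M\ge4$. An *instance* gives each ordered pair $h=(i,j)$ of distinct models a law on $[-1,1]$ with mean $\mu_h$. A sample of $(j,i)$ is the negative of a sample of $(i,j)$, and samples are independent. The *support* $S=\{h:\mu_h>0\}$ is the set of true claims. All other claims are null.

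In each round a *protocol* samples at most one pair, chosen using the past and private randomness, and reports a set $R_t$. Put
$$\mathrm{FDP}(R)=\frac{|R\setminus S|}{\max(|R|,1)},\qquad \mathrm{power}(\tau)=\frac{\mathbb E|R_\tau\cap S|}{|S|}.$$
The protocol is *valid* if $\mathbb E\,\mathrm{FDP}(R_\tau)\le\alpha$ for every stopping time $\tau$ and **every** instance, with $R_\infty=\emptyset$.

Structure enters only through the power requirement. An instance is *$\gamma$-separated* if $\mu_h\ge\gamma$ for all $h\in S$. It is *tiered* if $S=\{(i,j):a_i>a_j\}$ for some ability vector $a$. Ties are allowed, and the margins need not be related to the ability differences. A nonempty tiered support has between $M-1$ and $m/2$ elements.

For $M-1\le s\le m/2$, let $\mathcal L(s,\gamma)$ be the class of $\gamma$-separated tiered instances with $s/2\le|S|\le s$. We study two budgets.

- $T^\star(s)$ is the least $T$ at which some valid protocol has power at least $1-\beta$ throughout $\mathcal L(s,\gamma)$.
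- $T^{\rm unif}(s)$ is the same quantity when each unordered pair may be sampled at most $2T/m$ times.

Throughout, $0<\alpha\le1/16$, $0<\beta\le1/8$ and $0<\gamma\le1/2$. The letters $c,C$ denote positive constants, universal unless stated otherwise. We write $\mathrm{Rad}(x)$ for the law on $\{\pm1\}$ with mean $x$, and $\mathrm{kl}$ for binary relative entropy. Let $\kappa=\mathrm{KL}(\mathrm{Rad}(\gamma),\mathrm{Rad}(0))$, so that $\gamma^2/2\le\kappa\le\gamma^2$.

## 3 Round-Robin Budgets Have an Exact Order

Uniform and top-$k$ round-robin sampling both cap the number of samples per pair. The smallest workable cap has the order of
$$n^\star(s)=\frac{\log^4(1/\alpha)}{\gamma^2\log^3(s/\alpha)}+\frac{\log(1/\alpha)}{\sqrt\gamma}. \tag{1}$$

**Proposition 1 (Per-pair cost under a sampling cap).**

*(a) Fix any support $S$ of size $s\ge1$, tiered or not. Consider valid protocols that sample each unordered pair at most $n$ times and have power at least $1-\beta$ on all $\gamma$-separated instances with support $S$. The least $n$ for which one exists is $\Theta(n^\star(s))$.*

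*(b) $T^{\rm unif}(s)=\Theta(m\,n^\star(s))$.*

*The constants in the lower bounds are universal, and those in the upper bounds depend only on $\beta$. The proofs are in Appendices B and C.*

By part (a), top-$k$ round-robin whose active set is exactly $S$ needs a budget of $\Theta(s\,n^\star(s))$. When $\alpha s\le1$, (1) has order $\gamma^{-2}\log(1/\alpha)$, which settles the logarithm in the previously studied regime.

For larger $s$, the cap can be much smaller than the $\gamma^{-2}$ samples needed to test one claim. The optimal rule estimates the *fraction* of nulls in a candidate list, using a Chebyshev polynomial in products of betting factors. The lower bound hides nulls among unequal margins by matching moments.

## 4 Optimal Allocation

### 4.1 A Discovery Floor at Every Sparsity

For a support $S$, let $\nu^S$ be the instance with law $\mathrm{Rad}(\gamma)$ on $S$ and $\mathrm{Rad}(0)$ on pairs with neither orientation in $S$.

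**Lemma 1 (Floor for any allocation and any FDR rule).** *Let $|S|=s\ge1$. If a valid protocol has power at least $1-\beta$ on $\nu^S$ at a stopping time $\tau$, then*
$$\mathbb E\tau\ \ge\ \frac s\kappa\max_{v\in\mathbb N:\ \alpha s/(1-\beta)<v\le s}\frac{\mathrm{kl}(1-\beta,\alpha s/v)}{v}\ \ge\ c\,\gamma^{-2}A(s),\qquad A(r):=r\log\Big(1+\frac1{\alpha r}\Big).$$
*The proof is in Appendix A.*

The term $v=1$ is the earlier per-hypothesis floor, summed over $S$. Larger $v$ corresponds to making several claims null at once. The function $A$ is increasing and satisfies $A(2r)\le2A(r)$ and $A(r)\le1/\alpha$.

### 4.2 Rank-and-Audit Allocation

The protocol runs in epochs $L=1,2,4,\dots$, each of length $O(ML\gamma^{-2})$. In each epoch it does three things.

1. It sorts a random set of pivot models and locates every model among them.
2. It repeatedly rechecks the models outside the most populated position, discarding any whose position changes.
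3. It audits a random sample of the claims implied by the remaining positions, and reports the whole list if every audited claim passes.

The audit alone provides validity, so a wrong or nonexistent ranking can only cost power. The second step is what makes the rate tight when most models are tied. In that case one misplaced model can create about $M$ false claims, but few models need rechecking, so each can be rechecked many times.

### 4.3 The Minimax Discovery Budget

Define
$$\Phi(s)=M\log\Big(\frac1\beta+\frac{s}{\alpha m}\Big)+s\log\Big(1+\frac1{\alpha s}\Big). \tag{2}$$

**Proposition 2 (Minimax budget over all allocations).** *With universal constants, $T^\star(s)=\Theta(\gamma^{-2}\Phi(s))$. Moreover, rank-and-audit takes only $M,\alpha,\gamma$ as inputs and has two guarantees.*

*(i) On every instance, $\mathbb E[\sup_t\mathrm{FDP}(R_t)]\le\alpha$.*

*(ii) On every $\gamma$-separated tiered instance with $S\ne\emptyset$, and for every $\beta\le1/8$, its power is at least $1-\beta$ at all times $t\ge C\gamma^{-2}\Phi(|S|)$.*

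*Appendix D proves the lower bound and Appendix E the upper bound.*

In (2), $1/\beta$ accounts for finding the better models, $s/(\alpha m)$ for keeping them out of lower tiers, and the last term for certifying the list.

Taking $\beta=\delta/|S|$ with $\delta\le1/8$ discovers *all* true claims with probability $1-\delta$. For fixed $\alpha$ this uses $O(M\gamma^{-2}\log(M/\delta))$ samples.

## 5 The Separation

Dividing Proposition 1(b) by Proposition 2 gives the separation for all parameter values at fixed power. Since $\log s=\Theta(\log M)$, it simplifies at fixed error levels.

**Corollary 1 (Exact order of the allocation gap).** *For fixed $\alpha$ and $\beta$, uniformly in $M$, $s$ and $\gamma$,*
$$T^\star(s)=\Theta(M\gamma^{-2}),\qquad \frac{T^{\rm unif}(s)}{T^\star(s)}=\Theta\Big(\frac{M}{\log^3M}+M\gamma^{3/2}\Big).$$

The gap does not depend on $s$. On a strictly ordered leaderboard $m/s=2$, yet allocation saves a factor nearly linear in $M$. For $s=\Theta(M)$ and small $\gamma$, the gap is below $m/s$, because $T^\star$ includes the search that the top-$k$ analysis receives for free.

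Reaching $T^\star$ also requires a different rejection rule. Call a protocol *claim-wise* if, on every instance, each null claim is reported with probability at most $\alpha$. This covers e-BH, which rejects only e-values of at least $1/\alpha$. It also covers BH on anytime-valid p-values.

**Proposition 3 (Claim-wise rules pay for every claim).** *Under any allocation, a claim-wise protocol with power at least $1-\beta$ on $\nu^S$ at time $T$ has $T\ge|S|\,\mathrm{kl}(1-\beta,\alpha)/\kappa$. The proof is in Appendix A.*

Table 1: Budgets on tiered leaderboards for fixed $\alpha,\beta$, in units of $\gamma^{-2}$.

| Allocation | Rule | Budget |
|---|---|---|
| uniform | best valid rule | $\Theta(m(\log^{-3}M+\gamma^{3/2}))$ |
| round-robin on the known support | best valid rule | $\Theta(s(\log^{-3}M+\gamma^{3/2}))$ |
| any, even with the support known | BH or e-BH | $\Omega(s)$ |
| best, with the support unknown | best valid rule | $\Theta(M)$ |

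## 6 Related Work

The problem and the single-claim change-of-measure argument come from Anonymous (2027). Proposition 8 of that paper certifies a ranking with $\widetilde O(M\gamma^{-2})$ samples, but its error control assumes a strict total order. Bandit multiple testing (Jamieson & Jain, 2018; Xu et al., 2021; Lin et al., 2026) combines adaptive sampling with BH or e-BH (Wang & Ramdas, 2022). These procedures are near-optimal for unstructured families, and Proposition 3 applies to all of them. Recent e-process methods for leaderboards target rank confidence sets, familywise error or a full ranking (Khosravi & Huo, 2026; Gao et al., 2026; Basu Roy Chowdhury et al., 2026).

Several of our tools are borrowed. Certifying a list by random inspection goes back to acceptance sampling (Dodge & Romig, 1941). Jain & Jamieson (2019) certify structured sets without sampling every item, for an FDR defined by the average label mean rather than by the fraction of nonpositive means. The backtracking search is due to Feige et al. (1994). Ranking around random pivots appears in Falahatgar et al. (2017), and retesting survivors is the idea of distilled sensing (Haupt et al., 2011).

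The closest antecedent of Proposition 1 is Carpentier et al. (2021). They estimate the smallest mean of a Gaussian vector using Chebyshev polynomials of Laplace transforms, and prove lower bounds by moment matching. Their rate has the logarithmic exponents that appear, squared, in the first term of (1). We adapt both techniques to FDR and power, with bounded observations, composite nulls and a learned candidate list.

## Limitations

The results are theoretical, and the constants, especially in Appendix C, are far from practical. The protocols take $\gamma$ as an input. Their power guarantees need separation and, when the support is unknown, a tiered instance. Proposition 1 is a worst case over margins of at least $\gamma$, and margins known to be equal can be easier. Rank-and-audit may replace an earlier report. Its guarantee concerns the list as a whole, and a reported claim may never have been sampled.

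## A Discovery Floors

We use three facts.

**(F1)** Let $N_e(\tau)$ count the samples of the unordered pair $e$. For instances $\nu,\nu'$, a bounded stopping time $\tau$, and an $\mathcal F_\tau$-measurable $Z\in[0,1]$,
$$\sum_e\mathbb E_\nu[N_e(\tau)]\,\mathrm{KL}(\nu_e,\nu'_e)\ge\mathrm{kl}(\mathbb E_\nu Z,\mathbb E_{\nu'}Z).$$
This is Lemma 1 of Kaufmann et al. (2016), applied to the event that an independent uniform variable is at most $Z$. It extends to any $\tau$ if $Z=0$ on $\{\tau=\infty\}$: apply it to $\tau\wedge t$ and $Z\mathbf 1\{\tau\le t\}$, and let $t\to\infty$. Since $\mathrm{kl}$ is jointly convex, the inequality may be averaged over triples $(\nu,\nu',Z)$, with the averages taken inside $\mathrm{kl}$.

**(F2)** $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. Together with Pinsker's inequality, this gives $\mathrm{kl}(p,q)\ge c\log(1/q)$ whenever $p\ge3/4$ and $q\le1/2$.

**(F3)** If $V$ is a nonempty set of null claims and the support is $S'$, then $\mathrm{FDP}(R)\ge|R\cap V|/(|V|+|S'|)$. Indeed, $R$ has at least $|R\cap V|$ false claims and at most $|S'|$ true ones.

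*Proof of Lemma 1.* Let $V$ be a uniformly random $v$-subset of $S$, and put $Z=|R_\tau\cap V|/v$. Under $\nu^S$, the mean of $Z$ averaged over $V$ is at least $1-\beta$. Under $\nu^{S\setminus V}$, validity and (F3) give $\mathbb EZ\le\alpha s/v$.

The two instances differ only on $V$. Under $\nu^S$, these pairs receive at most $(v/s)\mathbb E\tau$ samples on average. So (F1) gives the first inequality.

For the second, put $x=\alpha s$. If $x\le1/2$, take $v=1$ and use (F2). Otherwise take $v=\lceil2x\rceil\le4x\le s$. Then $\mathrm{kl}(1-\beta,x/v)/v\ge c/x\ge c\log(1+1/x)$. □

*Proof of Proposition 3.* Repeat the argument with $v=1$. The claim-wise property replaces the bound $\alpha s$ by $\alpha$. □

**Remark (The constant is sharp at power one).** At $\beta=0$ the same proof gives $\mathbb E\tau\ge s\psi/\kappa$, where $\psi=\max_{1\le v\le s}v^{-1}\log(v/(\alpha s))$. Conversely, test the claims of a given list $S$ in turn, each until its own product $\prod(1+\gamma X)$ reaches $e^\psi$, and then report the list.

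If the list has $v\ge1$ nulls, Ville's inequality bounds the probability of reporting it by $e^{-v\psi}\le\alpha s/v$. So the protocol is valid. On $\nu^S$ the log increments have mean $\kappa$ and are at most $\gamma$, so Wald's identity gives $\mathbb E\tau\le s(\psi+\gamma)/\kappa$. The ratio of the two bounds tends to one as $\gamma\to0$.

## B Lower Bound under a Sampling Cap

Write $\lambda=\log(1/\alpha)$. Let $Q_u$ be the Chebyshev polynomial of degree $u$, so that $Q_u(\cos t)=\cos ut$ and $Q_u(\cosh t)=\cosh ut$.

Consider a protocol as in Proposition 1(a). Its report $R$ is a randomized function of a table with $n$ samples per pair. We have $n\ge1$, since a valid rule with no data reports nothing with probability at least $1-\alpha$.

Put $d=\lceil\log(s/\alpha)\rceil$ and $u=\min(n,d)$. We show that
$$n\,u^3\gamma^2\ge c\lambda^4. \tag{3}$$
Using $u\le d$ and $u\le n$ in turn then gives $n\ge c\,n^\star(s)$.

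Set $b=1$ if $n\le d$, and $b=\frac15\sqrt{d/n}$ otherwise. If $b<2\gamma$, then $n>d$ and $n\gamma^2>d/100$, so (3) holds because $d\ge\lambda$. Assume from now on that $b\ge2\gamma$.

*Step 1 (matching moments).* The map $x\mapsto(b+\gamma-2x)/(b-\gamma)$ takes $[\gamma,b]$ onto $[-1,1]$. It takes $0$ to a point $y_0$ with
$$1<y_0\le1+4\gamma/b\le\cosh\sqrt{8\gamma/b}.$$
Let $x_j$ be the preimage of $\cos(j\pi/u)$ for $0\le j\le u$. Let $w_j$ be the Lagrange weights satisfying $p(0)=\sum_jw_jp(x_j)$ for all polynomials $p$ of degree at most $u$. They sum to one and have signs $(-1)^j$, so $\sum_j|w_j|=Q_u(y_0)$. Hence
$$W:=\sum_jw_j^+\le\exp\big(u\sqrt{8\gamma/b}\big). \tag{4}$$
The probability measures
$$\pi_1=\tfrac12\delta_\gamma+\tfrac1{2W}\sum_jw_j^+\delta_{x_j},\qquad \pi_0=\tfrac12\delta_\gamma+\tfrac1{2W}\Big(\delta_0+\sum_jw_j^-\delta_{x_j}\Big)$$
have equal moments up to order $u$.

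*Step 2 (the two mixtures are close).* The density of $\mathrm{Rad}(x)^{\otimes n}$ with respect to the uniform law on $\{\pm1\}^n$ is $\sum_{I\subseteq[n]}x^{|I|}\prod_{i\in I}z_i$. If $u=n$, its mixtures over $\pi_0$ and $\pi_1$ therefore coincide. Otherwise $nb^2=d/25$, and Parseval's identity bounds their total variation distance by
$$(2\,\mathrm{TV})^2\le\sum_{r>d}\binom nr b^{2r}\le\sum_{r>d}\Big(\frac{enb^2}r\Big)^r\le\sum_{r>d}e^{-2r}\le e^{-2d}.$$
So replacing $\pi_1$ by $\pi_0$ on up to $s$ independent pairs changes any probability by at most $se^{-d}/2\le1/32$.

*Step 3 (hidden nulls are reported).* Give each $h\in S$ the law $\mathrm{Rad}(\mu_h)$, with the $\mu_h$ drawn independently from $\pi_1$. Give all remaining pairs $\mathrm{Rad}(0)$. Every such instance is $\gamma$-separated with support $S$, so the power is at least $7/8$. Since $\pi_1$ has mass at least $1/2$ at $\gamma$, the average over $h\in S$ of $\Pr(h\in R\mid\mu_h=\gamma)$ is at least $3/4$.

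Now draw the means other than $\mu_h$ from $\pi_0$. By Step 2, the average remains at least $1/2$. Next change $\mu_h$ from $\gamma$ to $0$, and call the new average $q$. This change has relative entropy at most $n\gamma^2$. Data processing, convexity and (F2) give $q\ge\frac14e^{-2n\gamma^2}$.

*Step 4 (apply FDR control).* Draw all the means on $S$ from $\pi_0$, and let $V=\{h\in S:\mu_h=0\}$. By validity and (F3),
$$\alpha\ge\mathbb E|R\cap V|/s=q/(2W).$$
Therefore $\log W+2n\gamma^2\ge\log(1/(8\alpha))\ge\lambda/4$.

If $n\le d$, (4) turns this into $n\sqrt\gamma\ge c\lambda$, which is (3). If $n>d$, (4) gives $\log W\le\sqrt{40}\,(d^3n\gamma^2)^{1/4}$. Also $b\ge2\gamma$ gives $n\gamma^2\le d$, and hence $n\gamma^2\le(d^3n\gamma^2)^{1/4}$. Again (3) follows.

For part (b), take a tiered support of size between $s/2$ and $s$, such as the one at the start of Appendix D. Apply part (a) and note that $n^\star$ is decreasing. □

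## C Matching Upper Bound under a Sampling Cap

We treat both parts of Proposition 1 together. In part (a), put $N=s$ and call the claims of the prescribed support *relevant*. In part (b), put $N=M$ and call all claims relevant. In both cases $s\le N^2$, and there are at most $N^2$ relevant claims. The rules below report only once, at the end, so it suffices to bound the FDR of that report.

Let $c_0>0$ be a sufficiently small constant depending only on $\beta$.

Suppose first that $\alpha<N^{-c_0}$. Take $\lceil8\gamma^{-2}\log(N^2/(\alpha\beta))\rceil$ samples per pair, and report the relevant claims with sample mean at least $\gamma/2$. By Hoeffding's inequality, with probability at least $1-\alpha\beta$ this reports no null and every relevant claim with mean at least $\gamma$. In this case $\log(s/\alpha)=O(\lambda)$, so the sample size is $O(n^\star(s))$.

Now suppose $\alpha\ge N^{-c_0}$. Then $N\ge16^{1/c_0}$, so $N$ may be assumed larger than any given constant depending on $\beta$. Also $\lambda\le c_0\log N$ and $\log(s/\alpha)\le3\log N$. Take two batches of $n=\lceil Cn^\star(s)\rceil$ samples per pair, with $C$ large. In particular, $n\gamma^2\ge1/\log^3N$.

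*Step 1 (a candidate list).* Let $\bar X_h$ be the first-batch means. In part (a), let $D_0$ be the prescribed support. In part (b), let $D_0$ maximize $\sum_{h\in S'}(\bar X_h-\gamma/2)$ over tiered supports $S'$ with $|S'|\le s$.

If $k$ models lie outside a largest tier of $S'$, every model is untied with at least $k$ others, so
$$|S'|\ge kM/2. \tag{5}$$
A tiered support is specified by those $k$ models and their integer levels relative to the largest tier. Hence there are at most $(2M^2+1)^{2s/M}$ candidates.

Consider an instance in $\mathcal L(s,\gamma)$ and a candidate with $|S'\triangle S|=\Delta$. Its score minus that of $S$ has mean at most $-\gamma\Delta/2$. This difference is an affine function of independent sample means, with squared coefficients summing to at most $2\Delta$. By Hoeffding's inequality it is nonnegative with probability at most $e^{-n\gamma^2\Delta/16}$. Thus
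$$\Pr\Big(|D_0\triangle S|>\frac s{\sqrt M}\Big)\le\exp\Big(\frac{2s}M\log(2M^2+1)-\frac{s}{16\sqrt M\log^3M}\Big). \tag{6}$$
This tends to zero as $M\to\infty$, uniformly in $s\ge M-1$.

*Step 2 (remove very negative means).* Put $\rho=\sqrt{6\log N/n}$ and $D=\{h\in D_0:\bar X_h\ge-\rho\}$. Report nothing if $|D|<N/4$.

Let $\mathcal G$ be the event that $|\bar X_h-\mu_h|\le\rho$ for all relevant $h$. On any instance, $\Pr(\mathcal G)\ge1-2/N$. On $\mathcal G$, no true claim is removed, and every $h\in D$ has $\mu_h\ge-2\rho$.

*Step 3 (a polynomial that detects nulls).* Define
$$u=2\Big\lfloor\tfrac12\min(n,10^{-4}\log N)\Big\rfloor,\qquad\theta=\sqrt{u/n},\qquad\eta=\min\Big(1,\frac\gamma2\sqrt{n/u}\Big).$$
By (1), for $C$ large and $c_0$ small,
$$u\sqrt\eta=\min\big(u,(u^3n\gamma^2/4)^{1/4}\big)\ge3\lambda\ge\log(64/\alpha). \tag{7}$$

Take $u$ disjoint blocks of length $\ell=\lfloor n/u\rfloor\ge n/(2u)$ from the second batch of $h$. Let $B_j$ be the product of the factors $1-\theta X$ over block $j$. The $B_j$ are independent with mean $y_h=(1-\theta\mu_h)^\ell\ge0$. If $\mu_h\le0$, then $y_h\ge1$. If $\mu_h\ge\gamma$, then $y_h\le e^{-\eta}\le1/(1+\eta)$.

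Define
$$P(y)=\frac{Q_{u/2}\big(2(1+\eta)y-1\big)^2}{Q_{u/2}(1+2\eta)^2}=\sum_{j=0}^up_jy^j,\qquad\varphi_h=\sum_{j=0}^up_jB_1\cdots B_j .$$
Then $\mathbb E\varphi_h=P(y_h)$. Since $1+2\eta\ge\cosh\sqrt\eta$, the denominator is at least $e^{u\sqrt\eta}/4$. With (7), this gives
$$\mathbb E\varphi_h\ge0\ \text{ always},\qquad\mathbb E\varphi_h\ge1\ \text{ if }\mu_h\le0,\qquad\mathbb E\varphi_h\le\alpha/16\ \text{ if }\mu_h\ge\gamma. \tag{8}$$

*Step 4 (variance).* By the three-term recurrence, the absolute coefficients of $Q_r$ sum to at most $3^r$. Those of the affine argument sum to at most 5, and the denominator of $P$ is at least one. Hence $\sum_j|p_j|\le15^u$.

If $\mu_h\ge-2\rho$, then $\mathbb E(1-\theta X)^2\le1+4\theta\rho+\theta^2$. Minkowski's inequality gives
$$\mathbb E\varphi_h^2\le225^u e^{n\theta^2+4n\theta\rho}\le225^ue^{u+10\sqrt{u\log N}}\le N^{1/4}. \tag{9}$$

*Step 5 (the rule).* Report $D$ if $\bar\varphi:=|D|^{-1}\sum_{h\in D}\varphi_h\le\alpha/4$, and report nothing otherwise.

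Condition on a first batch in $\mathcal G$ with $|D|\ge N/4$. The list $D$ contains no two opposite claims, so the $\varphi_h$ are independent. By (9) and Chebyshev's inequality,
$$\Pr\big(|\bar\varphi-\mathbb E\bar\varphi|>\alpha/8\big)\le256N^{-3/4}\alpha^{-2}\le N^{-1/2}.$$

By (8), $\mathbb E\bar\varphi\ge\mathrm{FDP}(D)$. So a list with FDP above $\alpha/2$ is reported with probability at most $N^{-1/2}$. On every instance, the FDR is therefore at most $\alpha/2+2/N+N^{-1/2}\le\alpha$.

Finally, consider an instance on which power is required. In part (a), $D=S$ on $\mathcal G$. In part (b), on $\mathcal G$ and outside the event in (6), we have $|D\triangle S|\le s/\sqrt M$ and $|D|\ge s/3\ge N/4$. In both cases, (8) and (9) give
$$\mathbb E\bar\varphi\le\alpha/16+3N^{-1/2}N^{1/8}\le\alpha/8 .$$
So $D$ is reported with conditional probability at least $1-N^{-1/2}$. The power tends to one uniformly as $N\to\infty$, and exceeds $1-\beta$ once $c_0$ is small enough. □

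## D Minimax Lower Bound over All Allocations

Let $k$ be the largest integer with $k\le M/2$ and $k(M-k)\le s$. Then $k(M-k)\ge s/2$. This is because increasing $k$ by one at most doubles the product, and $\lfloor M^2/4\rfloor\ge m/4$.

For a set $U$ of models, let $\nu_U=\nu^{U\times U^c}$. These two-tier instances belong to $\mathcal L(s,\gamma)$ when $|U|=k$. Suppose that a valid protocol has power at least $1-\beta$ on all of them at time $T$.

For $j\notin U$, the instances $\nu_U$ and $\nu_{U\cup\{j\}}$ differ only on pairs containing $j$. The per-sample relative entropy is $\kappa$ or $-\frac12\log(1-\gamma^2)$, and both are at most $\gamma^2$. Each sample involves two models. So if $|U|\le k$, the left side of (F1) for $(\nu_U,\nu_{U\cup\{j\}})$, averaged over $j\notin U$, is at most $4\gamma^2T/M$.

*Step 1 (finding the better models).* Choose $U$ uniformly with $|U|=k-1$, and then $j\notin U$ uniformly. Let $Z$ be the reported fraction of the claims $(j,l)$ with $l\notin U\cup\{j\}$.

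Under $\nu_{U\cup\{j\}}$, the average mean of $Z$ is an average of powers, so it is at least $1-\beta$. Under $\nu_U$, apply (F3) to the set $V$ of ordered pairs inside $U^c$. Here $|V|=|U^c|(M-k)$, and the denominator in (F3) is $|U^c|(M-1)$. So the average mean of $Z$ is at most $\alpha(M-1)/(M-k)\le2\alpha$. Applying (F1) and (F2) to $1-Z$ gives
$$T\ge cM\gamma^{-2}\log(1/\beta).$$

*Step 2 (keeping them out of the lower tier).* Now choose $|U|=k$ and $j\notin U$ uniformly. Let $Z$ be the reported fraction of the claims $(i,j)$ with $i\in U$. Under $\nu_U$, its average mean is at least $1-\beta$.

Given $U'=U\cup\{j\}$, the index $j$ is uniform in $U'$. So the average of $Z$ over $j$ is the reported fraction of the $k(k+1)$ ordered pairs inside $U'$. These pairs are null under $\nu_{U'}$, and the denominator in (F3) is $(k+1)(M-1)$. The average mean of $Z$ under $\nu_{U'}$ is therefore at most
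$$\alpha(M-1)/k\le2\alpha m/s.$$
If $s/(\alpha m)\ge4$, (F1) and (F2) give $T\ge cM\gamma^{-2}\log(s/(\alpha m))$. Otherwise this bound already follows from Step 1.

*Step 3 (certification).* Lemma 1 gives $T\ge c\gamma^{-2}A(s/2)\ge c\gamma^{-2}A(s)/2$.

The largest of the three bounds is at least $c\gamma^{-2}\Phi(s)$. □

## E Analysis of Rank-and-Audit

In this appendix $s=|S|$, and every subroutine call uses fresh samples.

### E.1 Locating a Model

A sorted list of $p$ pivots with distinct abilities divides the line into $2p+1$ ordered *cells*: the pivot values and the open intervals that they leave.

**Lemma E.1 (Noisy search, after Feige et al., 1994).** *On a $\gamma$-separated tiered instance with correctly sorted pivots, the cell of a model can be found with error probability at most $\delta\le1/2$ using at most $C\gamma^{-2}\log((p+1)/\delta)$ samples.*

*Proof.* Threshold an average of $\lceil C\gamma^{-2}\rceil$ samples at $\pm\gamma/2$. This compares a model with a pivot (above, tied or below) with error probability at most $1/30$.

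Build a balanced binary tree on the cells, and extend each leaf by an infinite path of copies of itself. At a node, use at most two comparisons to check that the model lies in the node's range. If it does not, move to the parent. Otherwise move to the child indicated by at most one more comparison.

With conditional probability at least $0.9$, a step moves toward the infinite end of the correct path. By Azuma's inequality, with probability at least $1-e^{-cJ}$, at most a quarter of $J$ steps go wrong. The net progress is then at least $J/2$. For $J=\lceil C\log((p+1)/\delta)\rceil$, this exceeds the depth of the original tree, so the walk ends at a copy of the correct leaf. Return the cell of the final node, or an arbitrary cell if that node is internal. □

### E.2 Proposing a List

For an integer $L\ge1$, put $\varepsilon=e^{-L}$. The routine $\mathrm{Propose}(L)$ is as follows.

1. Draw $p=\min(M,\lceil1/\varepsilon\rceil)$ pivots without replacement. Sort them by insertion, merging ties, using Lemma E.1 with error $\varepsilon/p$ per insertion.
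2. Locate every model $i$ with error $\varepsilon$, obtaining a cell $z_0(i)$. Let $G$ be a most populated cell.
3. In rounds $t=1,2,\dots$, locate each retained model with $z_0(i)\ne G$ again, with error $\varepsilon2^{-t}$. Discard it if the answer $z_t(i)$ differs from $z_0(i)$. Charge $L+t$ per call. Stop when no such model remains, or before the total charge would exceed $2ML$.
4. Return $D=\{(i,j):i,j\text{ retained},\ z_0(i)>z_0(j)\}$.

On every instance, this uses at most $CML\gamma^{-2}$ samples.

**Lemma E.2 (Missed and false claims).** *On a $\gamma$-separated tiered instance with $s\ge1$, there is an event $\mathcal E$ such that*
$$\Pr(\mathcal E^c)\le C\varepsilon,\qquad\mathbb E\big[\mathbf 1_{\mathcal E}|S\setminus D|\big]\le C\varepsilon s,\qquad\mathbb E\big[\mathbf 1_{\mathcal E}|D\setminus S|\big]\le C\varepsilon s^2/m.$$

*Proof.* Fix a largest tier $G^\star$, and let $k\ge1$ be the number of models outside it. By (5), $k\le2s/M$.

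The pivots are sorted correctly with probability at least $1-\varepsilon$. Include this event in $\mathcal E$, and restrict all estimates below to it. For the analysis, generate all the answers $z_t(i)$, $t\ge0$, whether or not they are requested. Given the pivots and a correct sort, $z_t(i)$ is wrong with probability at most $\varepsilon2^{-t}$.

*Step 1 (missed claims).* A model has some wrong answer with probability at most $2\varepsilon$. This accounts for at most $4\varepsilon s$ missed claims in expectation.

Any other missed claim joins two models in the same open cell, and at least one of them is outside $G^\star$. Arrange the models in order of ability. Two models at distance $r$ share an open cell only if $r+1$ consecutive positions contain no pivot. This has probability at most $(1-p/M)^{r+1}$. The expected number of such claims is thus at most
$$2k\sum_{r\ge1}(1-p/M)^{r+1}\le2k\varepsilon M\le4\varepsilon s,$$
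where the sum is zero if $p=M$.

*Step 2 (false claims when $k>M/4$).* A false claim has an endpoint with a wrong $z_0$, so their expected number is at most $2\varepsilon m$. By (5), $s\ge m/8$, so this is at most $128\varepsilon s^2/m$.

*Step 3 (many rounds are completed when $k\le M/4$).* Let $W_t$ count the models whose answers $z_0,\dots,z_{t-1}$ are all wrong. Then
$$\mathbb E\sum_{t\ge1}(L+t)W_t\le M\varepsilon\sum_{t\ge1}(L+t)2^{1-t}\le6ML\varepsilon.$$
Add two requirements to $\mathcal E$: some pivot lies in $G^\star$, and $\sum_t(L+t)W_t\le ML/8$. They fail with probabilities at most $\varepsilon$ and $48\varepsilon$.

On $\mathcal E$, the tier $G^\star$ is exactly the set of models in one cell. Since $W_1\le M/8$, more than half of all models are assigned to that cell, so it is $G$. A member of $G^\star$ is tested in round $t$ only if all its earlier answers were wrong. Hence round $t$ tests at most $k+W_t$ models.

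Put $t_0=\lfloor\sqrt{M/k}\rfloor$. The first $t_0$ rounds have total charge at most
$$kt_0(L+t_0)+ML/8\le ML/2+M+ML/8\le2ML.$$
So every retained model with $z_0(i)\ne G$ satisfies $z_0(i)=z_{t_0}(i)$.

*Step 4 (false claims when $k\le M/4$).* The expected number of claims having an endpoint with a wrong $z_{t_0}$ is at most $2m\varepsilon2^{-t_0}$. This is at most $C\varepsilon k^2$, since $2^{-t_0}\le C(k/M)^2$.

Consider any other false claim in $D$, on $\mathcal E$. One endpoint has a wrong $z_0$. By Step 3 that answer must be $G$, so this endpoint lies outside $G^\star$. The other endpoint has $z_0\ne G$, which is correct by Step 3, so it also lies outside $G^\star$. The expected number of such claims is at most $2\varepsilon k^2$. Finally, $k^2\le4s^2/m$. □

### E.3 Auditing a List

The routine $\mathrm{Audit}(D,n)$ draws $n$ claims uniformly from $D$, with replacement. For each draw in turn, it samples the claim until a fresh product $\prod(1+\gamma X)$ reaches 2. It accepts if all $n$ tests finish within $B=\lceil16n/\gamma^2\rceil$ samples in total. Otherwise it stops after $B$ samples and rejects.

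**Lemma E.3 (Audit errors).** *Let $f=\mathrm{FDP}(D)$. On every instance, the audit accepts with probability at most $e^{-nf/2}$. On a $\gamma$-separated instance, it rejects with probability at most $nf+e^{-n}$.*

*Proof.* By Ville's inequality, the test of a null claim finishes with probability at most $1/2$. So all $n$ tests finish with probability at most $(1-f/2)^n\le e^{-nf/2}$.

For the second bound, some drawn claim is null with probability at most $nf$. Condition on draws that are all true. For $X\in[-1,1]$ with mean at least $\gamma$, bounding a convex decreasing function by its chord gives
$$\mathbb E(1+\gamma X)^{-1/2}\le\tfrac12\big(\sqrt{1+\gamma}+\sqrt{1-\gamma}\big)\le1-\gamma^2/8.$$
No test's product exceeds 3. So if the audit is unfinished after $B$ samples, the product of all $B$ factors is at most $3^n$. By Markov's inequality, this has probability at most $3^{n/2}e^{-B\gamma^2/8}\le e^{-n}$. □

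### E.4 The Protocol and Its Guarantees

Start with an empty report. In epoch $L=1,2,4,\dots$, compute $D=\mathrm{Propose}(L)$ and put $n=L\min(M,\lceil1/\alpha\rceil)$. If
$$D\ne\emptyset\quad\text{and}\quad n\ge16A(|D|), \tag{10}$$
run $\mathrm{Audit}(D,n)$. Pad the epoch to the deterministic length $\lceil CML\gamma^{-2}\rceil$. At its end, replace the report by $D$ if an audit was run and accepted.

*Proof of Proposition 2(i).* The supremum of the FDP is at most the sum of the FDPs of all accepted lists. Condition on an epoch's proposal, and write $r=|D|$, $f=\mathrm{FDP}(D)$ and $y=\alpha n$. The epoch contributes nothing unless (10) holds and $f\ge1/r$. In that case it contributes at most $fe^{-nf/2}$ in expectation. The values of $y$ are deterministic and double from one epoch to the next.

If $y\ge4$, use $fe^{-nf/2}\le2/(en)=2\alpha/(ey)$. These epochs contribute at most $\alpha/e$ in total.

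If $y<4$, put $x=\alpha r$. Condition (10) reads $y\ge16x\log(1+1/x)$. This forces $x<1$, and then $x\le y/8$ and $n/r\ge2$. The function $fe^{-nf/2}$ is therefore decreasing on $f\ge1/r$, so
$$fe^{-nf/2}\le r^{-1}e^{-n/(2r)}\le x^8/r=\alpha x^7\le\alpha(y/8)^7.$$
These epochs contribute at most $\alpha/64$ in total. The two totals sum to less than $\alpha$. □

*Proof of Proposition 2(ii).* Let $L$ index the last completed epoch at time $t$. Epoch lengths grow geometrically. So $t\ge C\gamma^{-2}\Phi(s)$ implies
$$L\ge C'\Big[\log\Big(\frac1\beta+\frac s{\alpha m}\Big)+\frac{A(s)}M\Big], \tag{11}$$
where $C'$ can be made as large as needed by increasing $C$.

For that epoch, let $\mathcal E'=\mathcal E\cap\{s/2\le|D|\le2s\}$. By Lemma E.2 and Markov's inequality, $\mathcal E'$ fails with probability at most $Ce^{-L}$.

On $\mathcal E'$ we have $A(|D|)\le\min(2A(s),1/\alpha)$, so (11) implies (10). We also have $f\le2|D\setminus S|/s$ and $L\le n\le2L/\alpha$. By Lemmas E.2 and E.3, the probability that $\mathcal E'$ holds and the audit rejects is at most
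$$Ce^{-L}\frac{Ls}{\alpha m}+e^{-L}.$$
Adding the missed claims from Lemma E.2 gives
$$1-\mathrm{power}(t)\le Ce^{-L}\Big(1+\frac{Ls}{\alpha m}\Big)\le Ce^{-L/2}\Big(1+\frac s{\alpha m}\Big)\le\beta,$$
where the last step uses (11). □

Since $\Phi$ is increasing, parts (i) and (ii) give $T^\star(s)\le C\gamma^{-2}\Phi(s)$. Together with Appendix D, this completes the proof of Proposition 2.
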